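\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nt}{N^{\mathrm{target}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\tN}{\widetilde{N}}

\begin{document}

\title{Online Set Learning with a Hidden Available Set\\ Is Exponentially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
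\maketitle

\begin{abstract}
We consider online set learning from precision and recall feedback when the learner is not told which items are available. In each round the learner names a subset of a domain, and this subset is intersected with a fixed hidden set $X$. The learner then sees a random item of the target and a random labeled item of the intersection. Cohen, Mansour, Moran and Shao proved that if $X$ is known, every class of VC dimension $d$ can be learned with regret $O(d\log^2T)$ in the realizable setting. They asked what happens if $X$ is hidden.

We show that hiding $X$ makes the problem exponentially harder. We construct classes of VC dimension at most $d$ on which, for $2^{d/3}/\poly(d)$ rounds, no learner is likely to find any set whose precision and recall both exceed $0.01$. This holds although the class contains a perfect hypothesis and the instance is fixed in advance. The construction surrounds the target with exponentially many layers of decoy items, and keeps the VC dimension small by arranging them along the cosets of locally tree-like finite groups. We also give an algorithm with regret $2^d\,\poly(d,\log T)$ in the realizable setting, so the worst-case number of rounds needed to learn is $2^{\Theta(d)}$.
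\end{abstract}

\section{Introduction}

In this work, we ask how long it takes to learn a set when the pool of items it comes from cannot be inspected. We use the online set learning model of Cohen, Mansour, Moran and Shao~\cite{CMMS26}. A hypothesis class $\cH$ is defined on a domain $\cX$. A finite set $X\subseteq\cX$ of items is \textit{available}, and some of these items form the target $\Nt$. The learner repeatedly proposes a set, and is scored by the average of its \textit{precision} and \textit{recall}. It observes random items of the target, and random available items of its own prediction together with their labels.

In~\cite{CMMS26} the learner knows $X$. If $\cH$ has VC dimension $d$ and contains a perfect hypothesis, then regret $O(d\log^2T)$ is achieved by a simple rule: among the hypotheses containing all target items seen so far, choose one with the fewest available items. Thus $\widetilde O(d)$ rounds suffice to reach good precision and recall.

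This rule cannot be run if $X$ is hidden. Think of a user who writes search queries against a private collection. The user knows which conceivable documents match a query, but not which documents exist. A slightly broader query may return no new documents, or a flood of irrelevant ones. Cohen et al.\ ask whether VC dimension still governs learning in this situation~\cite[Section~5]{CMMS26}.

One might expect the cost to be small. Precision feedback lets the learner sample from $X$ conditioned on any subset of the domain. Moreover, $\widetilde O(d/\eps)$ examples suffice to reject all but an $\eps$ fraction of any fixed distribution of irrelevant items. The difficulty is that the remaining fraction may still vastly outnumber the target, and that this may happen again after every correction.

\smallskip
\textbf{Our Contributions.}
Our main result is an exponential lower bound: \textit{when the available set is hidden, a class of VC dimension $d$ can require $2^{\Omega(d)}$ rounds to learn, even in the realizable setting.} The previous lower bound was $\Omega(d)$~\cite{CMMS26}. In more detail:
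\begin{itemize}
\item We construct a finite class of VC dimension at most $d$ on which, with high probability, each of the first $2^{d/3}/\poly(d)$ predictions of any learner has precision or recall close to zero (Theorem~\ref{thm:lower}). During these rounds the learner does essentially no better than by predicting the empty set. The bound applies to randomized and improper learners with unlimited computation.

\item We show that exponential growth is the correct order. In the realizable setting, expected regret $O(d^*d^5\log^4T)$ is achievable, where $d^*<2^{d+1}$ is the dual VC dimension (Theorem~\ref{thm:upper}).
\end{itemize}
So finite VC dimension still suffices for realizable learning. However, no regret bound of the form $\poly(d)\cdot T^{1-c}$ with a constant $c>0$ is possible. In particular, neither the realizable bound of~\cite{CMMS26} nor its agnostic bound $\widetilde O(d^{1/4}T^{3/4})$ extends to hidden available sets.

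\paragraph{Related Work.}
The closest work is~\cite{CMMS26}, which follows a PAC model of precision and recall by the same authors~\cite{CMMS24}. Its reduction to online classification does not use $X$, and so bounds the regret in our setting by the Littlestone dimension. That dimension is not bounded by any function of $d$. Precision feedback on a hidden set is a form of conditional sampling~\cite{CFGM13,CRS15}.

Several models combine positive examples with queries. Hanneke et al.~\cite{HKKT18} learn generative models with the help of an invalidity oracle. There the learner knows the distribution it outputs, which corresponds to knowing $X$. In Valiant's original model, the learner has membership queries and must avoid all false positives, and a class of VC dimension one can be unlearnable~\cite{HMVZ26}. The hard example there hides a single negative point. It is easy in our model, where a harmful false positive shows up in the feedback.

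In prediction with abstention~\cite{GHMS23,EG26,YB26}, adversarial examples are injected into an i.i.d.\ stream. If the injections are fixed in advance, the optimal error is of order $\sqrt{dT}$~\cite{BEGNY26}, which is polynomial in $d$. Our negative items are also fixed in advance, but the one that is shown depends on the prediction, and hence on the positive sample. The lower bound exploits this dependence. Our algorithm combines halving~\cite{Lit88} with the idea of Goel et al.~\cite{GHMS23} of measuring a version space by its behavior on random clean points.

The dual VC dimension appears in well-known upper bounds for sample compression~\cite{MY16} and robust learning~\cite{MHS19}, and we borrow the use of uniform convergence over the dual class from~\cite{MY16}. In our problem the resulting exponential dependence on $d$ is unavoidable. The construction glues copies of a set system along shared subsets, in the spirit of the amalgamation method of Ne\v{s}et\v{r}il and R\"odl~\cite{NR79}. Its main external ingredient is Otto's theorem on finite groups without short coset cycles~\cite{Otto12,Otto18}.

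\section{Model}

The learner knows a domain $\cX$, a class $\cH\subseteq2^{\cX}$ and a horizon $T$. An \textit{instance} consists of a finite available set $X\subseteq\cX$ and a nonempty target $\Nt\subseteq X$. Both are fixed before the first round, and \textit{neither is revealed}. The recall, precision and reward of a set $N\subseteq\cX$ are
\[
r(N)=\frac{|N\cap\Nt|}{|\Nt|},\qquad p(N)=\frac{|N\cap\Nt|}{|N\cap X|},\qquad g(N)=\frac{r(N)+p(N)}2,
\]
with $p(N)=1$ if $N\cap X=\emptyset$. In particular, $g(\emptyset)=1/2$.

In round $t$ the learner predicts an arbitrary set $N_t\subseteq\cX$ and receives two independent observations.
\begin{itemize}
\item \textbf{Recall feedback:} a uniformly random item $u_t$ of $\Nt$.
\item \textbf{Precision feedback:} a uniformly random item of $N_t\cap X$, labeled $1$ if it lies in $\Nt$ and $0$ otherwise. If $N_t\cap X$ is empty, the learner is told so.
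\end{itemize}
As in the analysis of~\cite{CMMS26}, we provide both observations in every round. Our lower bound applies all the more if a fair coin selects only one of them. The upper bound then loses a factor of three, since a prediction can be repeated until both kinds have been seen.

An instance is \textit{realizable} if $h^\star\cap X=\Nt$ for some $h^\star\in\cH$. All instances in this paper are realizable, so the regret is
\[
\Reg_T=\sum_{t=1}^T\bigl(1-g(N_t)\bigr).
\]
The \textit{dual VC dimension} of $\cH$ is the VC dimension of the family of sets $\{h\in\cH:x\in h\}$, $x\in\cX$. It is less than $2^{d+1}$ when $\vcd(\cH)=d$~\cite{Ass83}. Our question is:
\begin{center}
\textbf{How many rounds does it take to learn a class of VC dimension $d$?}
\end{center}

\section{Lower Bound}\label{sec:lower}

This section states the lower bound, describes the hard class, and gives the lemmas behind the proof. The proofs are in Appendix~\ref{app:lower}.

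\subsection{Exponentially Many Rounds are Necessary}

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$, and let $d$ and $T$ be positive integers with
\[
T\le\frac{\eps^{2/3}\,2^{d/3}}{4(d+1)^2}.
\]
There are a class $\cH$ on a finite domain with $\vcd(\cH)\le d$ and a distribution over realizable instances such that, for every randomized learner, with probability at least $1-\eps$,
\[
\min\{p(N_t),r(N_t)\}\le\eps\qquad\text{for all }t\le T.
\]
\end{theorem}

Each such round contributes at least $(1-\eps)/2$ to the regret, and no round contributes a negative amount. Taking $\eps=1/8$ gives the following.

\begin{corollary}\label{cor:lower}
For every $d$ there is a class with $\vcd(\cH)\le d$ such that, for every horizon $T$ and every learner, some realizable instance has
\[
\E[\Reg_T]\ge\frac13\min\left\{T,\left\lfloor\frac{2^{d/3}}{16(d+1)^2}\right\rfloor\right\}.
\]
\end{corollary}

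The idea is to make the target large enough that the learner sees only a small part $S$ of it, and to give every unseen item many available \textit{decoys}. A decoy is a negative item that, given $S$, looks exactly like the item it imitates. Any prediction that catches unseen target items then catches far more decoys. The instance is fixed before $S$ is drawn, so it must hold decoys for every possible $S$. Seeing one decoy may help the learner exclude the rest, so we use $T$ layers, each imitating everything beneath it.

The main obstacle is the VC dimension. A decoy must be a target item in some other instance, and so each layer forces new patterns into the class. If each layer multiplied the number of patterns by a constant, our bound on the dimension would be linear in $T$. We arrange for each layer to \textit{add} only polynomially many patterns.

\subsection{The Construction}

We describe hypotheses through their complements. We also keep track of a family of small sets, called faces, which includes every possible target.

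\begin{definition}[System]
An \textit{$n$-system} is a triple $(Y,\cS,\cB)$, where $Y$ is a finite nonempty set, $\cS\subseteq2^Y$ is a family of \textit{faces}, and $\cB\subseteq2^Y$ is a nonempty family of \textit{negative sets}, such that:
\begin{itemize}
\item singletons are faces, subsets of faces are faces, and every face has at most $n$ points;
\item $|B\cap S|\le1$ for all $B\in\cB$ and $S\in\cS$.
\end{itemize}
We write $\Pi(m)$ for the maximum of $|\{B\cap Z:B\in\cB\}|$ over all unions $Z$ of $m$ faces, not necessarily distinct.
\end{definition}

One layer glues together many copies of a system. The copies are indexed by a finite group that looks like a tree from any few of its elements. We write $\gen{\alpha}$ for the subgroup generated by $\alpha$. The next lemma is a convenient form of Otto's theorem~\cite{Otto12}.

\begin{lemma}\label{lem:group}
For every finite set $E$ and every integer $M\ge1$, there is a finite group $G$ with generating set $E\subseteq G\setminus\{1\}$ such that:
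\begin{enumerate}
\item[(i)] $\gen{\alpha}\cap\gen{\beta}=\gen{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq E$.
\item[(ii)] For every nonempty $U\subseteq G$ with $|U|\le M$, there is a tree whose vertex set is a subset of $G$ containing $U$, with the following properties. For $v\in U$ and $\alpha\subseteq E$, the vertices in the coset $v\gen{\alpha}$ induce a connected subgraph. If two such cosets intersect, they share a vertex of the tree.
\end{enumerate}
We call the tree in (ii) a \emph{tree for $U$}.
\end{lemma}

\paragraph{One layer.}
Fix an $n$-system $(Y,\cS,\cB)$ and integers $K\ge1$ and $D\ge3$. A \textit{direction} is a pair $j=(S_j,x_j)$, where $S_j$ is a face and $x_j$ is either a point of $Y\setminus S_j$ or a dummy symbol $*$. The direction $(S,x)$ will supply decoys for $x$ against a learner who has seen $S$.

Give each direction $j$ its own set $E_j$ of $K$ generators. Apply Lemma~\ref{lem:group} to the disjoint union $E$ of these sets, with $M=D+2^{nD}$. For $x\in Y$ and $v\in G$, put
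\[
G_j=\gen{E_j},\qquad \Gamma_x=\Bigl\langle\bigcup_{j:\,x\in S_j}E_j\Bigr\rangle,\qquad \iota_v(x)=(x,v\Gamma_x).
\]
We say that the point $\iota_v(x)$ has \textit{type} $x$. Each $\iota_v(Y)$ is a copy of $Y$ with one point of each type. A coset $vG_j$ is called a \textit{$j$-line}. Part (i) of Lemma~\ref{lem:group} gives two facts.
\begin{enumerate}
\item[(F1)] A line has at least $K$ elements. Two lines with two common elements are equal and have the same direction.
\item[(F2)] On a $j$-line, the map $v\mapsto\iota_v(x)$ is constant if $x\in S_j$, and injective otherwise.
\end{enumerate}
Thus the copies along a $j$-line are glued exactly at the face $S_j$. The \textit{decoys} of copy $v$ in direction $j$ are the versions of $x_j$ in the other copies on its line:
\[
W_j(v)=\{\iota_s(x_j):s\in vG_j,\ s\ne v\},
\]
with $W_j(v)=\emptyset$ if $x_j=*$. Let $W(v)=\bigcup_jW_j(v)$. For $B\in\cB$ define
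\begin{equation}\label{eq:extend}
B^v=\iota_v(B)\ \cup\bigcup_{j:\,S_j\cap B=\emptyset}W_j(v).
\end{equation}
By (F2), $W(v)$ is disjoint from $\iota_v(Y)$, and hence
\begin{equation}\label{eq:copy}
\iota_v(x)\in B^v\iff x\in B.
\end{equation}
The \textit{$(K,D)$-extension} of the system is
\[
Y'=\bigcup_{v\in G}\iota_v(Y),\qquad\cS'=\{\iota_v(S):v\in G,\ S\in\cS\},\qquad\cB'=\{B^v:v\in G,\ B\in\cB\}.
\]

The condition $S_j\cap B=\emptyset$ in~\eqref{eq:extend} is essential. It never removes the decoys we need, because the observed target items avoid $B$. But it ensures that a negative set still has at most one point in each face. This is part (a) of the next lemma.

\begin{lemma}\label{lem:structure}
The extension has the following properties.
\begin{enumerate}
\item[(a)] It is an $n$-system.
\item[(b)] For every $v\in G$ and $Q\in\cS'$ there is a face $S\in\cS$ such that, as a condition on $B\in\cB$, the statement $B^v\cap Q\ne\emptyset$ is equivalent either to $B\cap S\ne\emptyset$ or to $B\cap S=\emptyset$.
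\item[(c)] Let $Q\in\cS'$, and let $B\in\cB$ and $S\in\cS$ be disjoint. Each $(S,*)$-line contains at most one $v$ with $B^v\cap Q\ne\emptyset$.
\end{enumerate}
\end{lemma}

The following lemma is the reason that exponentially many layers are affordable. The increase it allows is additive, and depends on neither $K$ nor $|Y|$. Let $\Pi'$ denote the function $\Pi$ of the extension.

\begin{lemma}\label{lem:count}
If $\Pi(m)\le c\,m^3\binom m3$ for all $3\le m\le D$, then $\Pi'(m)\le(c+108n^2)\,m^3\binom m3$ for all $3\le m\le D$.
\end{lemma}

\paragraph{The hard class.}
Given $\eps,d,T$ as in Theorem~\ref{thm:lower}, set
\[
n=\lceil T/\eps\rceil,\qquad\eta=\frac{\eps}{2n},\qquad D=d+1.
\]
The assumption of the theorem forces $D\ge3$. Start from $Y_0=[n]$, $\cS_0=2^{[n]}$ and $\cB_0=\{\emptyset\}$. For $k=1,\dots,T$, let $(Y_k,\cS_k,\cB_k)$ be the $(K_k,D)$-extension of the previous system, where $K_k=\lceil12|Y_{k-1}|^2/\eta^2\rceil$. Define
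\[
\cX=Y_T,\qquad\cH=\{\cX\setminus B:B\in\cB_T\}.
\]

\paragraph{The hard instance.}
Draw $v_1,\dots,v_T$ independently, with $v_k$ uniform in the group of the $k$th extension. Let $a_0(i)=i$ for $i\in[n]$, let $B_0=\emptyset$, and put
\[
a_k(i)=\iota_{v_k}(a_{k-1}(i)),\qquad A_k=\{a_k(i):i\in[n]\},\qquad B_k=(B_{k-1})^{v_k}.
\]
The instance is $\Nt=A_T$ and $X=A_T\cup B_T$. By~\eqref{eq:copy}, $A_k\cap B_k=\emptyset$ for every $k$. Hence the hypothesis $\cX\setminus B_T$ realizes the instance.

It remains to show that one round uncovers essentially only one layer. Fix a set $I\subseteq[n]$, which will index the observed target items, and let $P_k=\{a_k(i):i\in I\}$. Let $\cF_k$ be the $\sigma$-field generated by $P_k,v_{k+1},\dots,v_T$. It describes a learner who knows the observed items and all layers above $k$. We have $\cF_T\subseteq\dots\subseteq\cF_0$, and each $\cF_k$ determines $a_T(i)$ for all $i\in I$.

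\begin{lemma}\label{lem:round}
Let $k\in[T]$, and let $N\subseteq\cX$ be an $\cF_k$-measurable random set. There are an $\cF_{k-1}$-measurable set $\tN\subseteq N$ and a random set $\Delta\subseteq N$ such that:
\begin{enumerate}
\item[(a)] $N\cap X$ and $\tN$ agree outside $\Delta$;
\item[(b)] $N\cap(A_T\setminus P_T)\subseteq\Delta$;
\item[(c)] $|\Delta|\le\eta|\tN|$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

By (a) and (c), precision feedback on $N$ can be simulated from one more layer. By (b) and (c), any unseen target items in $N$ are heavily outnumbered. Together with Lemma~\ref{lem:count}, this yields Theorem~\ref{thm:lower}.

\section{Upper Bound}\label{sec:upper}

We now show that $2^{O(d)}$ rounds always suffice. Let $d\ge1$ and $d^*\ge1$ bound the VC dimension and the dual VC dimension of $\cH$. The proofs are in Appendix~\ref{app:upper}.

\subsection{The Algorithm}

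A \textit{block} $\sigma$ is a sequence of $m$ recall samples. For a nonempty $V\subseteq\cH$, let $V|_\sigma\subseteq\{0,1\}^m$ be the set of membership patterns of $V$ on $\sigma$. Let $q_V(\sigma,x)$ be the fraction of these patterns that are realized by some $h\in V$ with $x\notin h$. Given $b$ blocks, define
\begin{equation}\label{eq:predict}
N(V;\sigma_1,\dots,\sigma_b)=\Bigl\{x\in\cX:\ \frac1b\sum_{i=1}^bq_V(\sigma_i,x)\le\frac12\Bigr\}.
\end{equation}
In words, we include an item if learning that it is negative would eliminate at least half of the patterns on an average block.

For a sufficiently large absolute constant $c_0$, set
\[
b=\lceil c_0d^*\rceil,\qquad\kappa=\lceil c_0d\rceil,\qquad\rho=\lceil32d\ln(T+1)\rceil,\qquad\Lambda=1+\rho\kappa b.
\]
For each power of two $\tau$ with $\Lambda\le\tau<T$, the learner runs Algorithm~\ref{alg:epoch} afresh in rounds $\tau+1,\dots,\min\{2\tau,T\}$, stopping it when these rounds are over. We call this an \textit{epoch}. In all other rounds the learner predicts $\emptyset$.

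\begin{algorithm}[t]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Form $\Lambda$ disjoint blocks of length $m=\lfloor\tau/\Lambda\rfloor$ from $u_1,\dots,u_\tau$.
\STATE Let $V$ be the set of hypotheses containing every item of the first block.
\FOR{phase $1,\dots,\rho$}
\FOR{trial $1,\dots,\kappa$}
\STATE Take the next $b$ unused blocks $\sigma_1,\dots,\sigma_b$.
\STATE Predict $N(V;\sigma_1,\dots,\sigma_b)$ until an item labeled $0$ is observed. Record this item.
\ENDFOR
\STATE Remove from $V$ every hypothesis that contains a recorded item.
\ENDFOR
\STATE Predict $\emptyset$ for the rest of the epoch.
\end{algorithmic}
\end{algorithm}

\subsection{Exponentially Many Rounds are Sufficient}

\begin{theorem}\label{thm:upper}
For every $T\ge2$ and every realizable instance, this learner has
\[
\E[\Reg_T]=O(d^*d^5\log^4T).
\]
In particular, expected regret $O(2^dd^5\log^4T)$ is achievable for every class of VC dimension at most $d$.
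\end{theorem}

The proof uses two lemmas. The first bounds the loss in recall.

\begin{lemma}\label{lem:recall}
Fix a nonempty $V\subseteq\cH$ whose members all have recall at least $1-\lambda$. For independent blocks, the set $N$ in~\eqref{eq:predict} satisfies $\E[1-r(N)]\le2\lambda+4d/m$.
\end{lemma}

The second shows that negative items also eliminate patterns on blocks that were not used to find them. This is the only step that needs the dual VC dimension. Let $\Phi(V)=\E_\sigma\ln\bigl|V|_\sigma\bigr|$ for a fresh block $\sigma$.

\begin{lemma}\label{lem:progress}
Run an epoch without a time limit, and condition on the blocks and precision feedback it has used before some phase starts. With probability at least $1/2$, this phase either never ends or decreases $\Phi(V)$ by at least $1/4$.
\end{lemma}

Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper} together answer our question.

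\begin{corollary}
Let $T^*(d)$ be the least $T\ge1$ such that every class of VC dimension at most $d$ has a learner with $\E[\Reg_T]\le T/4$ on all realizable instances. Then
\[
2^{d/3}/\poly(d)\ \le\ T^*(d)\ \le\ 2^d\,\poly(d).
\]
\end{corollary}

\section{Discussion}

With a known available set, a class of VC dimension $d$ is learned in $\widetilde O(d)$ rounds. With a hidden one, the worst case is $2^{\Theta(d)}$ rounds. Thus sampling from arbitrary subsets of $X$ can replace knowledge of $X$, but only at an exponential cost. Several questions remain.

\paragraph{The exponent.} Our bounds place $\log_2T^*(d)$ between $(1/3-o(1))d$ and $(1+o(1))d$. The constant $1/3$ comes from the $O(n^2)$ term that Lemma~\ref{lem:count} pays in each of the $T$ layers. We do not know the correct constant.

\paragraph{Smaller available sets.} Our target has only $\lceil T/\eps\rceil$ items, but the available set is enormous. It would be interesting to find the smallest $|X|$ for which an exponential lower bound holds. By Theorem~\ref{thm:upper}, any hard class must have exponential dual VC dimension, which rules out halfspaces, for example.

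\paragraph{The agnostic setting.} The lower bound also applies to agnostic learners, since they must handle realizable instances. Our upper bound uses realizability, and we do not determine the agnostic rates.

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The VC dimension.} The initial system has $\Pi(m)=1$. Applying Lemma~\ref{lem:count} $T$ times, and using $n\le2T/\eps$, the final system has
\[
\Pi(D)\le(1+108Tn^2)\frac{D^6}6\le19Tn^2D^6\le\frac{76\,T^3(d+1)^6}{\eps^2}\le\frac{76}{64}\,2^d<2^{d+1}.
\]
Singletons are faces, so $\cB_T$ shatters no set of $d+1$ points. Taking complements preserves shattering, and hence $\vcd(\cH)\le d$.

\emph{A simulated run.} Generate the recall feedback as $u_t=a_T(i_t)$, where $i_1,\dots,i_T$ are independent and uniform in $[n]$. Generate the precision feedback as the first item of $N_t\cap X$ in an independent uniformly random ordering $\prec_t$ of $\cX$, as in min-wise sampling~\cite{Bro97}. Condition on $i_1,\dots,i_T$ and on the learner's random bits. This leaves the law of $v_1,\dots,v_T$ unchanged. Let $I=\{i_1,\dots,i_T\}$.

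Run a second copy of the learner with the same random bits and recall feedback, and call its predictions $N'_t$. We define its precision feedback inductively so that, for fixed $\prec_1,\dots,\prec_{t-1}$, the set $N'_t$ is $\cF_{T-t+1}$-measurable. This holds for $t=1$. In round $t$, apply Lemma~\ref{lem:round} to $N'_t$ with $k=T-t+1$, obtaining $\tN_t$ and $\Delta_t$. Return the $\prec_t$-first item of $\tN_t$, labeled $1$ exactly if it lies in $P_T$. If $\tN_t=\emptyset$, report that the set is empty. For fixed $\prec_1,\dots,\prec_t$, all feedback so far is $\cF_{T-t}$-measurable, so the induction continues.

Call round $t$ \textit{good} if $|\Delta_t|\le\eta|\tN_t|$ and the $\prec_t$-first item of $\tN_t\cup\Delta_t$, if there is one, is not in $\Delta_t$. The ordering $\prec_t$ is independent of these two sets. By Lemma~\ref{lem:round}(c), a round is therefore good with probability at least $1-2\eta$. All rounds are good with probability at least $1-2T\eta\ge1-\eps$. Assume from now on that they are.

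\emph{The two runs agree.} By Lemma~\ref{lem:round}(a), both $N'_t\cap X$ and $\tN_t$ contain $\tN_t\setminus\Delta_t$ and are contained in $\tN_t\cup\Delta_t$. In a good round they are thus both empty, or have the same first item, which is outside $\Delta_t$. By Lemma~\ref{lem:round}(b), this item lies in $A_T$ exactly if it lies in $P_T$. So the simulated feedback is the true feedback on $N'_t$. By induction, $N'_t=N_t$ for every $t$.

\emph{Precision and recall.} If $N_t$ misses $A_T\setminus P_T$, then $r(N_t)\le T/n\le\eps$. Otherwise $\Delta_t\ne\emptyset$, so $|\tN_t|\ge1/\eta$ and
\[
|N_t\cap X|\ge(1-\eta)|\tN_t|\ge\frac1{2\eta}=\frac n\eps.
\]
The target has $n$ items, and hence $p(N_t)\le\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:group}}

Let $G$ be generated by a set $E$ of nontrivial involutions. A \textit{coset cycle} of length $l\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_l}$, with $g_i\in G$ and $\alpha_i\subseteq E$, such that for every $i$,
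\[
g_{i+1}\in g_i\gen{\alpha_i}\qquad\text{and}\qquad g_i\gen{\alpha_{i-1}\cap\alpha_i}\ \cap\ g_{i+1}\gen{\alpha_i\cap\alpha_{i+1}}=\emptyset.
\]
We use the following theorem of Otto~\cite{Otto12}; see also~\cite[Definitions~3.1 and~3.2, and Section~5]{Otto18}.
\begin{quote}
\emph{For every finite set $E$ and every integer $L\ge2$, there is a finite group that has $E$ as a generating set of distinct nontrivial involutions and has no coset cycle of length at most $L$.}
\end{quote}
The connection between this property and tree decompositions is also known~\cite{Otto12,Can19}. We derive the form that we need.

\begin{proof}
Take Otto's group for $L=\max\{3,M2^{|E|}\}$. In this proof, a coset is a set of the form $v\gen{\alpha}$. If some $v$ were in $\gen{\alpha}\cap\gen{\beta}$ but not in $\gen{\alpha\cap\beta}$, then $(1,\alpha),(v,\beta)$ would be a coset cycle of length two. This proves (i). It follows that a nonempty intersection of two cosets is a coset.

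Let $(C_i)_{i\in\mathbb Z_l}$, with $3\le l\le L$, be cosets of subgroups $\gen{\alpha_i}$ such that consecutive ones intersect. We claim that some three consecutive ones have a common element. Choose $g_i\in C_{i-1}\cap C_i$. The first condition for a coset cycle holds, so the second fails for some $i$. The two sets in that condition lie in $C_{i-1}\cap C_i$ and $C_i\cap C_{i+1}$, which proves the claim.

Consequently, finitely many pairwise intersecting cosets have a common element. For three cosets this is the claim. For more, replace two of them by their intersection. This is a coset and meets each of the others, so induction applies.

Now consider the intersection graph of the cosets $v\gen{\alpha}$ with $v\in U$ and $\alpha\subseteq E$. It has at most $L$ vertices, so by the claim every cycle of length at least four has a chord. Such a graph has a \textit{clique tree}~\cite{Gav74}: a tree on its maximal cliques, in which the cliques containing any given vertex of the graph form a connected subgraph.

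Name each maximal clique by an element of $G$ common to its cosets. By maximality, the cosets of our family that contain this element are exactly the members of the clique. So distinct cliques get distinct names, and each coset induces a connected subgraph. Two intersecting cosets lie in a common maximal clique, and hence share a vertex. Finally, every $v\in U$ is a vertex, because $\{v\}=v\gen{\emptyset}$ is one of the cosets.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}

We first describe how $B^v$ looks from another copy. For distinct $v,v'\in G$, Lemma~\ref{lem:group}(i) gives a least set $\alpha\subseteq E$ with $v^{-1}v'\in\gen{\alpha}$, and this set is nonempty. Fix a direction $j=j(v,v')$ such that $E_j$ meets $\alpha$. By the minimality of $\alpha$,
\begin{equation}\label{eq:direction}
v'\in v\Gamma_y\ \Longrightarrow\ y\in S_j,\qquad\qquad v'\in vG_{j'}\ \Longrightarrow\ j'=j.
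\end{equation}
For any direction $j$, define the following subset of $B^v$:
\[
C(v,j,B)=\begin{cases}\iota_v(B\cap S_j)&\text{if }B\cap S_j\ne\emptyset,\\ W_j(v)&\text{if }B\cap S_j=\emptyset.\end{cases}
\]
It depends on $B$ only through $B\cap S_j$, and all of its points have the same type.

\begin{lemma}\label{lem:direction}
Take a tree for $U$ and distinct $v,w\in U$. Let $v'$ be the neighbor of $v$ on the path to $w$, and let $j=j(v,v')$.
\begin{enumerate}
\item[(a)] If $\iota_v(y)\in\iota_w(Y)$, then $y\in S_j$.
\item[(b)] If $W_{j'}(v)$ meets $\iota_w(Y)$, then $j'=j$.
\end{enumerate}
Consequently, $B^v\cap\iota_w(Y)=C(v,j,B)\cap\iota_w(Y)$ for every $B\in\cB$.
\end{lemma}

\begin{proof}
(a) The coset $v\Gamma_y$ contains $v$ and $w$. It is connected in the tree, so it contains $v'$. Apply~\eqref{eq:direction}.

(b) Let $x=x_{j'}$. There is $s\in vG_{j'}\setminus\{v\}$ with $s\Gamma_x=w\Gamma_x$. By (F2), $s$ is the only common element of $vG_{j'}$ and $w\Gamma_x$. Hence $s$ is a vertex of the tree, and $v\notin w\Gamma_x$. The path from $s$ to $w$ stays in $w\Gamma_x$ and so avoids $v$. Therefore the path from $v$ to $s$ passes through $v'$. This path stays in $vG_{j'}$, and~\eqref{eq:direction} gives $j'=j$.

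The last statement follows from (a), (b) and~\eqref{eq:extend}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Throughout, write $Q=\iota_w(F)$ with $F\in\cS$.

(a) The conditions on faces are inherited from $\cS$. If $v=w$, then $|B^v\cap Q|=|B\cap F|\le1$ by~\eqref{eq:copy}. If $v\ne w$, apply Lemma~\ref{lem:direction} with $U=\{v,w\}$. All points of $B^v\cap Q$ have the same type, and $Q$ has at most one point of each type.

(b) Let $O=\{y\in Y:\iota_v(y)\in Q\}$. This is a subset of $F$, so it is a face. If $Q$ misses $W(v)$, then $B^v$ meets $Q$ exactly if $B$ meets $O$.

Otherwise $v\ne w$. By Lemma~\ref{lem:direction}, $Q$ meets $W_j(v)$ for exactly one $j$, and $O\subseteq S_j$. So $B^v$ meets $Q$ exactly if $B\cap S_j=\emptyset$ or $B\cap O\ne\emptyset$. Since $|B\cap S_j|\le1$, this is equivalent to $B\cap(S_j\setminus O)=\emptyset$.

(c) Let $v\ne s$ lie on one $(S,*)$-line, and take a tree for $\{v,s,w\}$. The three paths between these vertices have a unique common vertex, their \textit{median}. At least one of $v$ and $s$ differs from the median; say $v$ does. Then $v\ne w$, and the paths from $v$ to $w$ and from $v$ to $s$ begin with the same neighbor $v'$. The line is connected, so it contains $v'$, and~\eqref{eq:direction} gives $j(v,v')=(S,*)$. As $B\cap S=\emptyset$, Lemma~\ref{lem:direction} yields $B^v\cap Q\subseteq W_{(S,*)}(v)=\emptyset$. Thus $B^v$ and $B^s$ cannot both meet $Q$.
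\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Let $3\le m\le D$, let $Q_i=\iota_{w_i}(F_i)$ for $i\in[m]$ be faces of the extension, and let $Z=\bigcup_iQ_i$. Then $|Z|\le nm$, and $Z$ has at most $m$ points of each type. For each distinct trace $B^v\cap Z$, choose one pair $(v,B)$ that produces it, and say that the trace \textit{belongs to} $v$. Let $U$ consist of the chosen elements $v$ together with $w_1,\dots,w_m$. Since $|U|\le2^{nm}+m\le M$, there is a tree for $U$.

Each $v\in U$ partitions $[m]$ into classes, as follows. An index $i$ with $w_i=v$ forms a class by itself. The other indices are grouped according to the first edge on the path from $v$ to $w_i$. Let $m_v$ be the number of classes. If three indices lie in three different classes, then $v$ is the median of the corresponding vertices $w_i$. The median is unique, so
\begin{equation}\label{eq:median}
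\sum_{v\in U}\binom{m_v}3\le\binom m3.
\end{equation}

For a class $\{i\}$ with $w_i=v$, we have $B^v\cap Q_i=\iota_v(B\cap F_i)$. For a class with first edge $vv'$, Lemma~\ref{lem:direction} shows that $B^v$ agrees with its subset $C(v,j(v,v'),B)$ on all faces of the class. This has two consequences.
\begin{enumerate}
\item[(1)] For fixed $v$, the set $B^v\cap Z$ is determined by the trace of $B$ on a fixed union of $m_v$ faces. So at most $\Pi(m_v)$ traces belong to $v$.
\item[(2)] The set $B^v\cap Z$ is a union of $m_v$ \textit{pieces}. Here a piece is a subset of $Z$ with at most one point, or a set $W_j(s)\cap Z$ with $s\in U$.
\end{enumerate}

We claim that there are at most $1+nm^3$ pieces. Consider a piece $W_j(s)\cap Z$ that contains distinct points $q,q'$. Both have type $x=x_j$. Their second coordinates are disjoint cosets of the form $w_i\Gamma_x$, and so induce disjoint subtrees. The line $sG_j$ shares a vertex with each of them and is connected. It therefore contains the unique shortest path between the two subtrees, which has at least two vertices. By (F1), the line is determined by $q$ and $q'$.

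The piece consists of all points $\iota_{s'}(x)\in Z$ with $s'$ on this line, except for $\iota_s(x)$. It is thus determined by the triple $(q,q',q'')$, where $q''=\iota_s(x)$ if that point is in $Z$, and $q''=q$ otherwise. Encode a one-point piece as $(q,q,q)$. There are at most $nm\cdot m^2$ triples of points of $Z$ with a common type, which proves the claim.

We use (2) for the elements with $m_v\le2$, and (1) for the others. By~\eqref{eq:median}, the number of traces is at most
\[
(1+nm^3)^2+\sum_{v:\,m_v\ge3}c\,m_v^3\binom{m_v}3\le4n^2m^6+c\,m^3\binom m3.
\]
Finally, $m^3\le27\binom m3$ for $m\ge3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
\emph{Resampling along a line.} For $l\in[T]$, condition on all $v_i$ with $i\ne l$. This fixes the negative set $B_{l-1}$ and the face $P_{l-1}$, which are disjoint. Choose a direction $j$ of the $l$th extension with $S_j=P_{l-1}$, and condition also on the line $v_lG_j$. Then $v_l$ is uniform on this line. By (F2), $P_l$ is constant along the line, and hence so is every $\cF_l$-measurable variable.

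Take $j=(P_{l-1},*)$ and apply Lemma~\ref{lem:structure}(c). Since a line has at least $K_l\ge12/\eta^2$ elements, every $\cF_l$-measurable face $Q\in\cS_l$ satisfies
\begin{equation}\label{eq:miss}
\PP(B_l\cap Q\ne\emptyset\mid\cF_l)\le\eta^2/12.
\end{equation}
This also holds for $l=0$, because $B_0=\emptyset$.

\emph{The sets $\tN$ and $\Delta$.} For $y\in N$, start with the face $\{y\}$ and apply Lemma~\ref{lem:structure}(b) to the layers $T,T-1,\dots,k+1$. This gives faces $Q_y\in\cS_k$ and a partition $N=N^+\cup N^-$, all $\cF_k$-measurable, such that
\[
y\in B_T\iff\begin{cases}B_k\cap Q_y\ne\emptyset&\text{for }y\in N^+,\\ B_k\cap Q_y=\emptyset&\text{for }y\in N^-.\end{cases}
\]
If $y=\iota_{v_T}\circ\dots\circ\iota_{v_{k+1}}(q)$ for some $q\in Y_k$, we choose $Q_y=\{q\}$ and put $y$ in $N^+$. This is valid by~\eqref{eq:copy}. Define
\[
N^\circ=\{y\in N^+:Q_y\cap W(v_k)\ne\emptyset\},\qquad\tN=(N\cap P_T)\cup N^-\cup N^\circ.
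\]
Both sets are $\cF_{k-1}$-measurable. Let $\Delta=\Delta_1\cup\Delta_2\cup\Delta_3$, where
\[
\Delta_1=N^-\setminus B_T,\qquad\Delta_2=N^\circ\setminus B_T,\qquad\Delta_3=\{y\in N^+:Q_y\cap\iota_{v_k}(Y_{k-1}\setminus P_{k-1})\ne\emptyset\}.
\]

\emph{Parts (a) and (b).} If $y=a_T(i)\in N$ with $i\notin I$, then $y\in N^+$ and $Q_y=\{\iota_{v_k}(a_{k-1}(i))\}$. So $y\in\Delta_3$, which proves (b).

Clearly $\tN\setminus X\subseteq\Delta_1\cup\Delta_2$. Now let $y\in(N\cap X)\setminus\tN$. If $y\in A_T$, then $y\in\Delta$ by (b). Otherwise $y\in B_T$ and $y\in N^+\setminus N^\circ$. Then $Q_y$ meets $B_k$ but not $W(v_k)$, so it meets $\iota_{v_k}(B_{k-1})$. As $B_{k-1}$ misses $P_{k-1}$, we get $y\in\Delta_3$. This proves (a).

\emph{Bounding $\Delta_1$ and $\Delta_2$.} By~\eqref{eq:miss} with $l=k$, each $y\in N^-$ lies in $\Delta_1$ with probability at most $\eta^2/12$, given $\cF_k$. By Markov's inequality, $|\Delta_1|\le\frac\eta3|N^-|$ except with probability $\eta/4$.

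For each $y\in N^\circ$, let $j$ be the first direction, in some fixed order, for which $Q_y$ meets $W_j(v_k)$. The face $S_j\in\cS_{k-1}$ is $\cF_{k-1}$-measurable. If $B_{k-1}$ misses $S_j$, then $W_j(v_k)\subseteq B_k$, and so $y\in B_T$. By~\eqref{eq:miss} with $l=k-1$ and Markov's inequality, $|\Delta_2|\le\frac\eta3|N^\circ|$ except with probability $\eta/4$.

\emph{Bounding $\Delta_3$.} Condition on all $v_i$ with $i\ne k$. For $x\in Y_{k-1}\setminus P_{k-1}$ and a group element $s$, let
\[
f_x(s)=|\{y\in N^+:\iota_s(x)\in Q_y\}|.
\]
Then $|\Delta_3|\le\sum_xf_x(v_k)$. Fix $x$, and condition further on the line $\ell$ through $v_k$ in direction $(P_{k-1},x)$. As noted at the start, the function $f_x$ is now fixed, and $v_k$ is uniform on $\ell$.

By (F2), the points $\iota_s(x)$ for $s\in\ell$ are distinct. They have the same type, so a face contains at most one of them. All except $\iota_{v_k}(x)$ lie in $W(v_k)$. Hence
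\[
|N^\circ|\ge\sum_{s\in\ell}f_x(s)-f_x(v_k).
\]
Let $\theta=\eta/(3|Y_{k-1}|)\le1$. If $f_x(v_k)>\theta|N^\circ|$, then $f_x(v_k)>\frac\theta2\sum_{s\in\ell}f_x(s)$. At most $2/\theta$ elements of $\ell$ satisfy the latter inequality, so it has probability at most $2/(\theta K_k)$. By a union bound over $x$, we have $|\Delta_3|\le\frac\eta3|N^\circ|$ except with probability
\[
\frac{2|Y_{k-1}|}{\theta K_k}=\frac{6|Y_{k-1}|^2}{\eta K_k}\le\frac\eta2.
\]
Since $N^-$ and $N^\circ$ are subsets of $\tN$, the three bounds prove (c).
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We use four standard facts about a family of sets of VC dimension at most $d$. All distributions to which we apply them have finite support.
\begin{enumerate}
\item[(V1)] The family has at most $(m+1)^d$ patterns on $m$ points~\cite{Sau72}.
\item[(V2)] With probability at least $1-\delta$ over $m$ i.i.d.\ points, every set of the family that misses all of them has measure $O\bigl((d\log(2+m/d)+\log(1/\delta))/m\bigr)$~\cite{BEHW89}.
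\item[(V3)] For $m$ i.i.d.\ points, the expected supremum over the family of the absolute difference between empirical and true measure is $O\bigl(\sqrt{d\log(2+m/d)/m}\bigr)$~\cite{VC71}.
\item[(V4)] On any finite sequence of points, the number of unordered pairs of patterns that differ in exactly one coordinate is at most $d$ times the number of patterns~\cite{HLW94}.
\end{enumerate}
The perfect hypothesis $h^\star$ is never removed from $V$, so $V$ is always nonempty. An epoch uses nothing from earlier rounds except their recall samples. Its unused blocks are therefore i.i.d.\ and independent of everything it has done so far.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
At most $2\Lambda$ rounds lie outside the epochs. Fix an epoch, and note that $\tau/(2\Lambda)\le m\le T$. We bound three contributions to its regret.

\emph{Precision.} Given the past, an item labeled $0$ is observed in round $t$ with probability $1-p(N_t)$. Each such observation ends a trial. So the expected sum of $1-p(N_t)$ over the rounds spent in trials is at most $\rho\kappa$.

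\emph{Recall.} Let $\lambda$ be the largest value of $1-r(h)$ over the initial set $V$. Applying (V2) to the complements of the hypotheses gives $\E[\lambda]=O(d\log T/m)$. There are at most $\rho\kappa$ trials, and each lasts at most $\tau$ rounds. By Lemma~\ref{lem:recall}, the expected sum of $1-r(N_t)$ over these rounds is at most
\[
\rho\kappa\tau\,\bigl(2\E[\lambda]+4d/m\bigr)=O(\rho\kappa\Lambda d\log T)=O(d^*d^5\log^3T).
\]

\emph{Running out of phases.} Let the epoch run without a time limit. Call a phase \textit{successful} if it never starts, never ends, or decreases $\Phi$ by at least $1/4$. By Lemma~\ref{lem:progress}, the number of successful phases stochastically dominates a binomial variable with parameters $\rho$ and $1/2$. The potential never increases, and by (V1) it lies in $[0,d\ln(T+1)]$. So if all $\rho$ phases end, at most $4d\ln(T+1)\le\rho/8$ of them are successful. By Hoeffding's inequality this has probability at most $e^{-9\rho/32}\le1/T$. The last line of Algorithm~\ref{alg:epoch} thus contributes at most $1$ to the expected regret.

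Summing over the $O(\log T)$ epochs completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recall}}

\begin{proof}
Let $\sigma$ be a block, and let $u$ be an independent uniform target item. For each pattern $\pi\in V|_\sigma$, choose a hypothesis $h_{\sigma,\pi}\in V$ that realizes it, without reference to $u$. If $\pi$ is counted in $q_V(\sigma,u)$, then either $u\notin h_{\sigma,\pi}$, or both extensions of $\pi$ lie in $V|_{(\sigma,u)}$. The first event has probability at most $\lambda$ over $u$.

Let $e$ be the number of patterns with both extensions. This is the number of pairs in $V|_{(\sigma,u)}$ that differ only in the last coordinate. The $m+1$ points are exchangeable, so (V4) gives $\E\bigl[e/|V|_{(\sigma,u)}|\bigr]\le d/(m+1)$. There are at most twice as many patterns on $(\sigma,u)$ as on $\sigma$. Hence
\[
\E[q_V(\sigma,u)]\le\lambda+2d/m.
\]
The item $u$ is outside $N$ only if the average of $q_V(\sigma_i,u)$ exceeds $1/2$. The lemma follows from Markov's inequality.
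\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}

\begin{proof}
During the phase $V$ is fixed, so its trials are independent copies of one experiment. If a trial ends with probability at most $1/2$, there is nothing to prove. Otherwise, let $\nu$ be the law of the recorded item, conditioned on the trial ending, and put
\[
V_\nu=\{h\in V:\nu(h)\le1/16\}.
\]
This set contains $h^\star$. Conditioned on the phase ending, the $\kappa$ recorded items are i.i.d.\ from $\nu$. By (V2), for $c_0$ large enough, the updated version space is then contained in $V_\nu$ with probability at least $1/2$. It remains to show that $\Phi(V)-\Phi(V_\nu)\ge1/4$.

For every block $\sigma$ and pattern $\pi\in V|_\sigma$, choose $h_{\sigma,\pi}\in V$ realizing $\pi$, taking it from $V_\nu$ whenever possible. Let $\mathbf h=h_{\sigma,\pi}$ for a random block $\sigma$ and a uniform $\pi\in V|_\sigma$. Define
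\[
f_\sigma(x)=\PP(x\in\mathbf h\mid\sigma),\qquad f(x)=\PP(x\in\mathbf h),\qquad\beta=\PP(\mathbf h\notin V_\nu)=\E_\sigma\left[1-\frac{\bigl|V_\nu|_\sigma\bigr|}{\bigl|V|_\sigma\bigr|}\right].
\]
Since $-\ln a\ge1-a$, we have $\Phi(V)-\Phi(V_\nu)\ge\beta$. Moreover,
\begin{equation}\label{eq:beta}
\E_{z\sim\nu}[f(z)]=\E[\nu(\mathbf h)]\le\beta+1/16.
\end{equation}

For the blocks $\sigma_1,\dots,\sigma_b$ of one trial, let
\[
\xi=\sup_{x\in\cX}\Bigl|\frac1b\sum_{i=1}^bf_{\sigma_i}(x)-f(x)\Bigr|.
\]
Drawing one uniform pattern for each block gives $b$ independent copies $\mathbf h_i$ of $\mathbf h$. By Jensen's inequality, replacing $f_{\sigma_i}(x)$ by the indicator of $x\in\mathbf h_i$ can only increase the expected supremum. So (V3), applied to the dual class, gives $\E[\xi]\le1/16$ for $c_0$ large enough. The trial ends with probability more than $1/2$, and hence $\E[\xi\mid\text{the trial ends}]\le1/8$.

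If a pattern is not counted in $q_V(\sigma,x)$, then every hypothesis in $V$ realizing it contains $x$. Thus $f_\sigma(x)\ge1-q_V(\sigma,x)$. The recorded item $z$ lies in the set~\eqref{eq:predict}, so $f(z)\ge1/2-\xi$. It follows that $\E_{z\sim\nu}[f(z)]\ge3/8$. By~\eqref{eq:beta}, $\beta\ge5/16>1/4$.
\end{proof}

\end{document}
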